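# Goldstein Second-Order Stationarity in Nonconvex–Strongly-Concave Minimax Problems: Optimal Condition-Number Dependence and Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Goldstein approximate second-order stationary points of nonconvex–strongly-concave minimax problems whose objective has only an $\ell$-Lipschitz gradient. For tolerance $\varepsilon$, condition number $\kappa$ and primal dimension $n$, the best known method uses $\widetilde O(\kappa^4\ell^4n\varepsilon^{-5})$ outer iterations and $\widetilde O(\kappa^{8.5}\ell^8n^2\varepsilon^{-9}+\kappa^{6.5}\ell^6n^3\varepsilon^{-7})$ gradient calls. Under the same assumptions on the objective, we reduce these to $\widetilde O(\ell\varepsilon^{-4})$ and $\widetilde O(\sqrt\kappa\min\{n\ell\varepsilon^{-4},\ell^3\varepsilon^{-6}\})$. With $3n$ simultaneous queries, our method takes $\widetilde O(\sqrt\kappa\,\ell\varepsilon^{-4})$ rounds. We prove that every randomized method needs $\Omega(\sqrt\kappa\,\ell\varepsilon^{-4})$ rounds, even with polynomially many queries per round. Up to logarithms, this determines the round complexity in all parameters and the dependence of the total cost on $\kappa$.

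## 1 Introduction

Our subject is the nonconvex–strongly-concave (NC–SC) problem

$$\min_{x\in\mathbb R^n}P(x),\qquad P(x):=\max_{y\in\mathbb R^m}f(x,y),\tag{1.1}$$

where $\nabla f$ is $\ell$-Lipschitz and $f(x,\cdot)$ is $\mu$-strongly concave. Write $\kappa=\ell/\mu$, and let $\Delta$ bound the initial gap of $P$.

The cost of reaching $\|\nabla P\|\le\varepsilon$ is $\widetilde\Theta(\sqrt\kappa\,\ell\Delta\varepsilon^{-2})$ (Lin et al., 2020b; Zhang et al., 2021; Li et al., 2021; Wu et al., 2026). Most methods for second-order stationary points (SOSPs) also require a Lipschitz Hessian (Luo et al., 2022; Zhou et al., 2026).

Goldstein approximate SOSPs avoid that requirement (Guan & So, 2026a; Lei et al., 2026). Anonymous (2026) brought this notion to (1.1) with the Smoothed Minimax Cubic Newton method (SMCN), the work closest to ours. SMCN applies the randomized smoothing of Guan and So to $P$, so it pays high powers of the smoothness constant $(\kappa+1)\ell$. The known second-order lower bounds in this setting concern deterministic methods (Guan & So, 2026b). This leaves the following question.

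> *How do the condition number and the tolerances govern the cost of a Goldstein approximate SOSP?*

Let $\varepsilon_1,\varepsilon_2,\delta$ be the gradient, curvature and radius tolerances, and put

$$K_\star:=\ell\Delta\left(\frac1{\varepsilon_1^2}+\frac1{\varepsilon_2^2\delta^2}\right).$$

We show that $\widetilde\Theta(\sqrt\kappa K_\star)$ rounds of gradient queries are necessary and sufficient. Our total number of calls is within a factor $\widetilde O(\min\{n,\ell^2/\varepsilon_2^2\})$ of the lower bound. We do not close this last gap.

**Table 1.** Bounds for $\varepsilon_1=\varepsilon_2=\delta=\varepsilon\le1$, omitting $\Delta$ and logarithms.

| Result | Outer iterations | Rounds | Gradient calls |
|---|---|---|---|
| SMCN (Anonymous, 2026) | $\kappa^4\ell^4n\varepsilon^{-5}$ | $\kappa^{4.5}\ell^4n\varepsilon^{-5}$ † | $\kappa^{8.5}\ell^8n^2\varepsilon^{-9}+\kappa^{6.5}\ell^6n^3\varepsilon^{-7}$ |
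| **Theorem 4.3, Rule I** | $\ell\varepsilon^{-4}$ | $\sqrt\kappa\,\ell\varepsilon^{-4}$ | $\sqrt\kappa\,\ell n\varepsilon^{-4}$ |
| **Theorem 4.3, Rule II** | $\ell\varepsilon^{-4}$ | $\sqrt\kappa\,\ell^3\varepsilon^{-6}$ | $\sqrt\kappa\,\ell^3\varepsilon^{-6}$ |
| **Theorem 5.1 (lower bound)** | – | $\sqrt\kappa\,\ell\varepsilon^{-4}$ | $\sqrt\kappa\,\ell\varepsilon^{-4}$ |

† Obtained by running the inner solves of each iteration in parallel.

Several ingredients come from earlier work. Moreau envelopes were used for saddle escape by Davis et al. (2021) and Guan and So (2026a), and for NC–SC problems with Lipschitz Hessians by Zhou et al. (2026). Our covariance update is matrix multiplicative weights (Tsuda et al., 2005; Arora & Kale, 2007). We extract curvature from gradient differences, as Allen-Zhu and Li (2018) do.

The lower bound uses rotated chains and soft projections (Carmon et al., 2020), dual paths of length $\sqrt\kappa$ (Zhang et al., 2021; Li et al., 2021), and flat links of bounded slope (Wu et al., 2026). We add a jointly convex coupling that keeps one direction of negative curvature throughout a ball after $y$ is maximized out.

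## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_p$ is the Schatten norm, and $\|\cdot\|_F=\|\cdot\|_2$. Put $\mathrm{Sym}(A)=(A+A^\top)/2$. A *density matrix* is a matrix $Y\succeq0$ with trace one. For a function $F$, let $F_\sigma(z)=\mathbb EF(z+\sigma\xi)$ with $\xi\sim N(0,I)$. The symbol $\widetilde O$ hides logarithms of $n$, $\kappa$, $\ell$, $\Delta$, $2+\|\nabla f(x_0,0)\|$, the tolerances and the failure probability.

### 2.1 Second-Order Stationary Points

The Clarke Hessian $\partial_C^2P(x)$ is the convex hull of the limits of $\nabla^2P(x_k)$ along points $x_k\to x$ of twice differentiability. The Goldstein Hessian is $\partial^2_\delta P(x)=\mathrm{conv}\bigcup_{\|x'-x\|\le\delta}\partial_C^2P(x')$.

**Definition 2.1** (Guan & So, 2026a). A point $x$ is an $(\varepsilon_1,\varepsilon_2,\delta)$-Goldstein approximate SOSP if

$$\|\nabla P(x)\|\le\varepsilon_1,\qquad\min_{\|d\|=1}\max_{A\in\partial^2_\delta P(x)}d^\top Ad\ge-\varepsilon_2.$$

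Our upper bound gives a single $A\in\partial_\delta^2P(x)$ with $A\succeq-\varepsilon_2I$, which implies the second condition.

### 2.2 Oracle Model

A call returns $\nabla f(x,y)$ exactly. A *round* is a batch of calls whose query points are chosen before any of its answers is seen.

## 3 Algorithmic Framework

**Assumption 3.1.** The gradient $\nabla f$ is $\ell$-Lipschitz, each $f(x,\cdot)$ is $\mu$-strongly concave, and $P(x_0)-\inf P\le\Delta$.

Then $\nabla P$ is $(\kappa+1)\ell$-Lipschitz and the maximizer $y^\star(x)$ is $\kappa$-Lipschitz (Lin et al., 2020a, Lemma 4.3). Also, $P+\frac\ell2\|\cdot\|^2$ is convex, being a maximum of convex functions. The curvature condition is therefore automatic for $\varepsilon_2\ge\ell$, and we take $\varepsilon_2\le\ell$. Enlarging $\Delta$ if necessary, we assume $\Delta\ge\varepsilon_2\delta^2$.

We work with the scaled Moreau envelope

$$F(z)=\frac1{64\ell}\min_x\{P(x)+\ell\|x-z\|^2\},$$

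and write $p(z)$ for the minimizer.

**Lemma 3.1.** *The map $p$ is 2-Lipschitz, $\nabla F$ is $\frac1{32}$-Lipschitz, and $\nabla P(p(z))=64\ell\nabla F(z)=2\ell(z-p(z))$. For almost every $z$, the Hessians $H(z):=\nabla^2F(z)$ and $\nabla^2P(p(z))$ exist, and*

$$H(z)+16H(z)^2\preceq\frac{\nabla^2P(p(z))}{64\ell}.\tag{3.1}$$

Thus the smoothness of $F$ does not involve $\kappa$. The square in (3.1) will pay for the variance of our curvature estimates.

The method has two levels.

- **Inner loop.** A convex–concave solver approximates $p(z)$, and hence $\nabla F(z)$.
- **Outer loop.** When the gradient is large, we take a gradient step. Otherwise we start a centered random walk whose covariance grows along negative curvature. Leaving a small ball yields descent in expectation, while staying inside indicates stationarity.

Given a failure probability $\eta\in(0,1)$, set

$$\alpha=\frac{\varepsilon_2}{256\ell},\quad r=\frac\delta{16},\quad\sigma^2=\frac{\alpha r^2}{16n},\quad N_1=\frac{2^8\ell\Delta}{\varepsilon_1^2},\quad N_2=\frac{2^{17}\Delta}{\varepsilon_2\delta^2}.$$

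Let $N_0=\lceil\log_2(4/\eta)\rceil$ and $W=N_0(N_2+1)$. Let $T$ be the least power of two above $\alpha^{-1}\log(2^{19}nW/(\alpha\eta))$. Finally, let $\Lambda=C\log(nTW/\eta)$ for a large absolute constant $C$, and $\zeta=e^{-\Lambda}$.

**Algorithm 1: Envelope Random Walk**

1. Set $z=x_0$.
2. Compute $\hat g$ with $\|\hat g-\nabla P(p(z))\|\le\varepsilon_1/8$.
3. If $\|\hat g\|>\varepsilon_1/2$, replace $z$ by $z-\frac{\varepsilon_1}{8\ell}\frac{\hat g}{\|\hat g\|}$ and go to line 2.
4. Start a walk with $z_0=z$ and $S_0=0$. For $t=0,\dots,T-1$:
   - Draw a vector $w_t$ and, independently, a symmetric matrix $B_t$, using Rule I or Rule II.
   - Set $z_{t+1}=z_t+w_t$ and $S_{t+1}=S_t+B_t+\alpha I$.
   - If $\|z_{t+1}-z_0\|>r$, set $z=z_{t+1}$ and go to line 2.
5. Return $\hat x$ with $\|\hat x-p(z_0)\|\le\min\{\delta/2,\varepsilon_1/(8\kappa\ell)\}$.

An attempt is abandoned once it needs more than $N_1$ gradient steps or $N_2$ walks. We make at most $N_0$ independent attempts. An *outer iteration* is a gradient step or one step of a walk.

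Both rules aim at the covariance $X_t=\sigma^2e^{-S_t}$. They measure curvature near

$$u_t=z_t+\sqrt s\,w_t',\qquad\hat u_t=u_t+\sigma\xi,$$

where $w_t'$ is a copy of $w_t$, $s\sim\mathrm{Unif}[0,1]$ and $\xi\sim N(0,I)$, all independent given the past.

**Rule I (explicit matrices).** Draw $w_t\sim N(0,X_t)$. Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $X_t$. For each $i$, draw an independent copy $\hat u$ of $\hat u_t$ and compute, to accuracy $\zeta$,

$$a_i=\frac{\nabla F(\hat u+\zeta\sigma e_i)-\nabla F(\hat u)}{\zeta\sigma},\qquad a_i'=\frac{\nabla F(\hat u+\zeta^2\sigma e_i)-\nabla F(\hat u)}{\zeta^2\sigma}.$$

Set $B_t=\sum_i[\mathrm{Sym}(a_ie_i^\top)+4a_ia_i^\top+4a_i'a_i'^\top]$.

**Rule II (no explicit matrices).** Let $\sigma_k=(\zeta^2/n)^k\sigma$. Draw $k$ uniformly from $\{0,\dots,T-1\}$ and an *anchor* $c_t\sim N(u_t,(\sigma^2-\sigma_k^2)I)$. Define

$$G_t=\nabla^2F_{\sigma_k}(c_t),\qquad B_t=G_t+4G_t^2.$$

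These matrices are never formed. They are accessed through *probes*

$$\mathcal D_t(a)=\frac{\nabla F_{\sigma_{k+1}}(\hat c+\zeta\sigma_ka)-\nabla F_{\sigma_{k+1}}(\hat c-\zeta\sigma_ka)}{2\zeta\sigma_k},\qquad\hat c\sim N(c_t,(\sigma_k^2-\sigma_{k+1}^2)I).$$

Since $\|\nabla F_{\sigma_{k+1}}-\nabla F\|\le\zeta^2\sigma_k/32$, two approximate evaluations of $\nabla F$ give a probe to accuracy $\zeta$. With independent probes $\mathcal D_j,\mathcal D_j'$, the odd random map

$$\Phi(a)=\alpha ta+\sum_{j<t}\mathcal D_j'\big(a+4\mathcal D_j(a)\big)$$

estimates $S_ta$. Put $K=\lceil\Lambda^5T\rceil$ and $v_0=\sigma g$ with $g\sim N(0,I)$, and iterate

$$v_i=v_{i-1}-\frac{\|v_{i-1}\|}{2K}\left(\Phi_i\Big(\frac{v_{i-1}}{\|v_{i-1}\|}\Big)+\chi_i\right).\tag{3.2}$$

Here the $\Phi_i$ are independent copies of $\Phi$, and the $\chi_i$ are independent and uniform in the unit ball. Set $w_t=v_K$.

The random scale $k$ makes the probes nearly linear on average, in the spirit of quantitative differentiation (Dorronsoro, 1985). The differences can be as small as $\exp(-\widetilde O(\ell/\varepsilon_2))$, so Rule II needs high-precision gradients.

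## 4 Convergence Results

### 4.1 Conditional Stationarity and Finite Termination

Put $\epsilon_0=n\sigma^2/(4T)$. Call a rule *admissible* if the following hold at every step, conditionally on the past.

**(C1)** $\mathbb Ew_t=0$ and $\mathbb E\|w_t\|^2\le2\operatorname{tr}X_t+\epsilon_0$. If $\operatorname{tr}X_t\ge1600r^2$, then $\mathbb P(\|w_t\|>2r)\ge\frac12$.

**(C2)** $\sigma^2\,\mathbb E\operatorname{tr}e^{-S_t-B_t}+2\mathbb E[F_\sigma(z_t+w_t)-F_\sigma(z_t)]\le(1+\frac\alpha4)\operatorname{tr}X_t+\epsilon_0$.

**(C3)** $\log\mathbb Ee^{\langle Y,B_t\rangle}\le\mathbb E\langle Y,H(\hat u_t)+16H(\hat u_t)^2\rangle+\alpha$ for every density matrix $Y$.

**Theorem 4.1.** *Suppose the rule is admissible and no $A\in\partial^2_{\delta/2}P(p(z_0))$ satisfies $A\succeq-\varepsilon_2I$. Then the walk from $z_0$ reaches line 5 with probability at most $\eta/(4W)$.*

**Theorem 4.2.** *With an admissible rule, each attempt returns a point with probability at least $1/2$. Moreover, $\mathbb E\operatorname{tr}X_t\le\Delta/\ell$ at any fixed step of any fixed walk, where $X_t$ is read as zero if that step is not reached.*

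*Proof sketch.* If the curvature condition fails, a fixed density matrix forces $\operatorname{tr}X_t$ to grow exponentially until the walk exits. On the other hand, (C2) charges all growth of $\operatorname{tr}X_t$ to a decrease of $F_\sigma$, which bounds the number of exits. Appendix B has the full proofs.

### 4.2 Inner Iteration Counts

**Lemma 4.1.** *Given a pair within a known distance $D$ of $(p(z),y^\star(p(z)))$, a pair within distance $\nu$ can be computed with $O(\sqrt\kappa\log^3(2\kappa)\log(2+\kappa D/\nu))$ calls. For the starting pair $(z,0)$, one may take $D=\|\nabla f(z,0)\|/\mu$.*

### 4.3 High-Probability Convergence and Oracle Complexity

**Lemma 4.2.** *Rule I is admissible.*

**Lemma 4.3.** *A run with Rule II can be coupled to a run with an admissible rule so that the two agree with probability at least $1-\eta/4$.*

**Theorem 4.3.** *Under Assumption 3.1, the following hold with probability at least $1-\eta$. Algorithm 1 stops within $\widetilde O(K_\star)$ outer iterations. Its output satisfies $\|\nabla P(\hat x)\|\le\varepsilon_1$, and some $A\in\partial_\delta^2P(\hat x)$ satisfies $A\succeq-\varepsilon_2I$. In addition:*

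1. *With Rule I, it uses $\widetilde O(\sqrt\kappa K_\star)$ rounds of at most $3n$ calls each.*
2. *With the cheaper of the two rules, the total number of calls is*

$$\widetilde O\left(\sqrt\kappa\,\ell\Delta\left[\frac1{\varepsilon_1^2}+\frac{\min\{n,\ell^2/\varepsilon_2^2\}}{\varepsilon_2^2\delta^2}\right]\right).$$

**Corollary 4.1.** *For $\varepsilon_1=\varepsilon_2=\delta=\varepsilon\le1$, Algorithm 1 needs $\widetilde O(\ell\Delta\varepsilon^{-4})$ outer iterations and $\widetilde O(\sqrt\kappa\,\Delta\min\{n\ell\varepsilon^{-4},\ell^3\varepsilon^{-6}\})$ calls.*

The proofs are in Appendices A, C and D.

## 5 Lower Bound

**Theorem 5.1.** *There are absolute constants $c,c'>0$ with the following property. Let $\kappa\ge1/c$, $\varepsilon_2\le c\ell$, $\varepsilon_2\delta^2\le c\Delta$, $\varepsilon_1>0$ and $Q\ge1$. For all sufficiently large $n,m$, consider any randomized algorithm that uses at most $c'\sqrt\kappa K_\star$ rounds of $Q$ calls. On some $C^\infty$ instance satisfying Assumption 3.1, it outputs an $(\varepsilon_1,\varepsilon_2,\delta)$-Goldstein approximate SOSP with probability at most $1/4$. This remains true if the oracle also returns function values.*

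The required dimensions are polynomial in the problem parameters and logarithmic in $Q$. The required $n$ is also only logarithmic in $\kappa$. Hence Theorem 4.3(1), and the factor $\sqrt\kappa$ in Theorem 4.3(2), are optimal up to logarithms. The proof is in Appendix E.

## 6 Conclusion

Goldstein second-order stationarity has the same $\sqrt\kappa$ dependence as first-order stationarity. Measured in rounds, it costs as much as making the gradient smaller than $\min\{\varepsilon_1,\varepsilon_2\delta\}$. Whether $\widetilde O(\sqrt\kappa K_\star)$ calls suffice in total is left open.

## References

- Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.
- Anonymous. Finding second-order stationary points of nonconvex–strongly-concave minimax problems under weaker smoothness assumption. ICLR 2027 submission, 2026.
- S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
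- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- D. Davis, M. Díaz, and D. Drusvyatskiy. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. arXiv:2106.09815, 2021.
- J. Dorronsoro. A characterization of potential spaces. *Proc. AMS*, 1985.
- J. Guan and A. M.-C. So. On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs. arXiv:2607.24122, 2026a.
- J. Guan and A. M.-C. So. On the hardness of deterministic second-order optimization of functions with Lipschitz gradients. arXiv:2607.24120, 2026b.
- D. Huang, J. Niles-Weed, J. Tropp, and R. Ward. Matrix concentration for products. arXiv:2003.05437, 2020.
- M. Lei, T. K. Pong, M.-C. Yue, L. Zeng, and H. Zhang. A Gaussian smoothing-based zeroth-order method for Goldstein second-order stationarity. arXiv:2607.21258, 2026.
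- H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.
- T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020a.
- T. Lin, C. Jin, and M. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020b.
- L. Luo, Y. Li, and C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. *NeurIPS*, 2022.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- K. Tsuda, G. Rätsch, and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
- Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.
- W. Wu et al. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229, 2026.
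- S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.
- Q. Zhou, L. Chen, L. Luo, and C. Liu. Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2610.20345, 2026.

## A Supporting Preliminary Results

### A.1 Known Inequalities

We use the following facts.

**(F1)** For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ (Golden–Thompson). For independent symmetric $Z_i$, Lieb's theorem gives $\mathbb E\operatorname{tr}\exp(A+\sum Z_i)\le\operatorname{tr}\exp(A+\sum\log\mathbb Ee^{Z_i})$ (Tropp, 2012).

**(F2)** Let $Z_i$ be independent centered $n\times n$ matrices with $\|Z_i\|\le2$ and $\|\sum\mathbb E(Z_iZ_i^\top+Z_i^\top Z_i)\|\le v$. The matrix Bernstein inequality gives $\mathbb E\|\sum Z_i\|^2=O(v\log2n+\log^22n)$ (Tropp, 2012).

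**(F3)** If $p\ge2$ and $\mathbb E[Z\mid A]=0$, then $\mathbb E\|A+Z\|_p^2\le\mathbb E\|A\|_p^2+(p-1)\mathbb E\|Z\|_p^2$ (Huang et al., 2020, Proposition 4.3).

**(F4)** Let $\phi,\psi$ be Lipschitz maps and $g\sim N(0,I)$, with $\mathbb E\phi(g)=0$. The Gaussian covariance identity states that $\mathbb E\langle\phi(g),\psi(g)\rangle=\mathbb E\langle D\phi(g'),D\psi(g)\rangle$. Here $g'=\theta g+\sqrt{1-\theta^2}\,\tilde g$, with $\theta\sim\mathrm{Unif}[0,1]$ and $\tilde g\sim N(0,I)$ independent. In particular, $\mathbb E\|\phi(g)\|^2\le\mathbb E\|D\phi(g)\|_F^2$.

Let $w=\phi(g)$ with $\phi$ odd and Lipschitz. Differentiating $F_\sigma(z+\sqrt s\,w)$ in $s$ and applying (F4) gives

$$2\mathbb E[F_\sigma(z+w)-F_\sigma(z)]=\mathbb E\langle D\phi(g'),\nabla^2F_\sigma(z+\sqrt s\,w)D\phi(g)\rangle,\qquad s\sim\mathrm{Unif}[0,1].\tag{A.1}$$

For $w\sim N(0,X)$, Markov's inequality applied to $\exp(-50\|w\|^2/\operatorname{tr}X)$ gives

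$$\mathbb P(\|w\|^2\le\operatorname{tr}X/100)\le e^{1/2}\det(I+100X/\operatorname{tr}X)^{-1/2}<0.17.\tag{A.2}$$

### A.2 Proof of Lemma 3.1

The gradient identities are the optimality condition for $p(z)$ and the envelope formula. The map $p$ inverts $x\mapsto x+\nabla P(x)/(2\ell)$, which is Lipschitz and $\frac12$-strongly monotone. Hence $p$ is 2-Lipschitz, and preimages of null sets under $p$ are null.

So $\nabla^2P(p(z))$ exists for almost every $z$, and there $Dp=(I+\nabla^2P/(2\ell))^{-1}$. An eigenvalue $q\ge-\ell$ of $\nabla^2P$ corresponds to the eigenvalue $h=q/(32(2\ell+q))\in[-\frac1{32},\frac1{32})$ of $H$. This gives the Lipschitz bound, and

$$\frac q{64\ell}=h+\frac{32h^2}{1-32h}\ge h+16h^2.\qquad\square$$

### A.3 Proof of Lemma 4.1

Consider an $L$-smooth function that is $m_x$-strongly convex and $m_y$-strongly concave, and put $\varkappa=L^2/(m_xm_y)$. Wang and Li (2020, Theorem 3) reduce the distance to its saddle point from $D$ to $\nu$ with $O(\sqrt\varkappa\log^3\varkappa\,\log(\varkappa D/\nu))$ gradients.

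Apply this to $f(x,y)+\ell\|x-z\|^2$, with $(L,m_x,m_y)=(3\ell,\ell,\mu)$. Its saddle operator is $\mu$-strongly monotone and has norm $\|\nabla f(z,0)\|$ at $(z,0)$, which gives the stated $D$. $\square$

## B Proofs of the Conditional Guarantees

Let $\tau$ be the first index with $\|z_\tau-z_0\|>r$, with $\tau=\infty$ if the walk never exits.

### B.1 Proof of Theorem 4.1

Separate the convex set $\partial^2_{\delta/2}P(p(z_0))+\varepsilon_2I$ from the positive semidefinite cone. This yields a density matrix $Y$ with $\langle Y,A\rangle\le-\varepsilon_2$ for all $A\in\partial^2_{\delta/2}P(p(z_0))$.

By Lemma 3.1, $\langle Y,H+16H^2\rangle\le-4\alpha$ almost everywhere within distance $4r$ of $z_0$. Elsewhere this quantity is at most $\frac3{64}\le-4\alpha+\frac1{16}$.

Condition on a past with $\tau>t$, and let $\pi=\mathbb P(\|w_t\|>2r)$. Then

$$\mathbb P(\|\hat u_t-z_0\|>4r)\le\pi+n\sigma^2/r^2\le\pi+\alpha.$$

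So (C3) gives $\mathbb Ee^{\langle Y,S_{t+1}-S_t\rangle}\le e^{\pi-\alpha}$. The walk survives this step with probability at most $1-\pi$, independently of $B_t$. Since $(1-\pi)e^\pi\le1$, induction yields

$$\mathbb E\big[\mathbf 1_{\tau>t}\,e^{\langle Y,S_t\rangle}\big]\le e^{-\alpha t}.$$

Now $\operatorname{tr}X_t\ge\sigma^2e^{-\langle Y,S_t\rangle}$, so Markov's inequality gives

$$\mathbb P(\tau>t,\ \operatorname{tr}X_t<1600r^2)\le25600(n/\alpha)e^{-\alpha t}.$$

By (C1), $\mathbb P(\tau>t+1)\le\frac12\mathbb P(\tau>t)+25600(n/\alpha)e^{-\alpha t}$. A second induction gives $\mathbb P(\tau>T)\le2^{17}(n/\alpha)e^{-\alpha T}\le\eta/(4W)$. $\square$

### B.2 Proof of Theorem 4.2

Multiply (C2) by $e^{-\alpha}$, and use $e^{-\alpha}(1+\alpha/4)\le1-\alpha/2$ together with (C1). It follows that

$$2e^{-\alpha}F_\sigma(z_t)+\operatorname{tr}X_t+\tfrac\alpha4\|z_t-z_0\|^2$$

increases by at most $2\epsilon_0$ per step in conditional expectation. We have $\operatorname{tr}X_0=n\sigma^2$ and $|F_\sigma-F|\le n\sigma^2/64$. Hence, for $t\le T$ and $t'=\min\{t,\tau\}$,

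$$\mathbb E\Big[2e^{-\alpha}(F(z_{t'})-F(z_0))+\operatorname{tr}X_{t'}+\tfrac\alpha4\|z_{t'}-z_0\|^2\Big]\le2n\sigma^2=\frac{\alpha r^2}8.\tag{B.1}$$

Put $\beta=e^\alpha\alpha r^2/16$. By (B.1), the expected change of $F$ over a walk is at most $\beta(2\mathbb P(\tau>T)-1)$. A gradient step lowers the $2\ell$-smooth function $64\ell F$ by at least $\frac{3\varepsilon_1^2}{64\ell}-\frac{\varepsilon_1^2}{64\ell}=\frac{\varepsilon_1^2}{32\ell}$.

Consider an attempt without its caps, and let a walk that never exits end at $z_T$. At most one such walk occurs. After any fixed number of passes through line 2, the current point $z$ and the numbers $n_1,n_2$ of gradient steps and walks therefore satisfy

$$\mathbb E\Big[F(z)-\inf F+\frac{\varepsilon_1^2n_1}{2^{11}\ell^2}+\beta n_2\Big]\le\frac\Delta{64\ell}+2\beta\le\frac\Delta{32\ell}.\tag{B.2}$$

By monotone convergence, the final counts have means at most $N_1/4$ and $N_2/4$. Markov's inequality proves the first claim. For the second, (B.1) and (B.2) give $\mathbb E\operatorname{tr}X_t\le\alpha r^2/8+\Delta/(16\ell)\le\Delta/\ell$. $\square$

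## C Accuracy of the Two Rules

We condition on the past and drop the index $t$ where possible.

### C.1 Proof of Lemma 4.2

Condition (C1) follows from (A.2). Write

$$\bar H=\mathbb EH(\hat u),\quad R_i=a_ia_i^\top+a_i'a_i'^\top,\quad D=\sum_i\mathbb ER_i,\quad B^i=\mathrm{Sym}(a_ie_i^\top)+4R_i.$$

Shifting $\hat u$ by at most $\zeta\sigma$ changes its law by at most $\zeta$ in total variation. Because of this and the evaluation errors, the relations below hold up to additive errors $O(n\zeta)$, or $O(n\zeta)\operatorname{tr}X$ when paired with $X$. We suppress these errors, which the terms in $\alpha$ in (C2) and (C3) absorb.

**Moments.** Each of $a_i,a_i'$ averages $He_i$ over a segment of length at most $\zeta\sigma$ starting at $\hat u$. Jensen's inequality and summation over $i$ give

$$\sum_i\mathbb EB^i=\bar H+4D,\qquad2\bar H^2\preceq D\preceq2\mathbb EH(\hat u)^2.\tag{C.1}$$

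Next consider the mixed second difference quotient of $F$ at $\hat u$, with increments $\zeta\sigma e_i$ and $\zeta^2\sigma e_j$. Viewing $a_i,a_j'$ as functions of the base point, we can describe it in two ways.

- It is the average of $\langle e_j,a_i\rangle$ over $\hat u+[0,\zeta^2\sigma]e_j$. The exact quotient $a_i$ is $(\zeta\sigma)^{-1}$-Lipschitz, so this average is within $O(\zeta)$ of $\langle e_j,a_i(\hat u)\rangle$.
- It is the average of $\langle e_i,a_j'\rangle$ over $\hat u+[0,\zeta\sigma]e_i$.

Jensen's inequality gives $\mathbb E\langle e_j,a_i\rangle^2\le\mathbb E\langle e_i,a_j'\rangle^2+O(\zeta)$. As $X$ is diagonal in this basis,

$$\sum_iX_{ii}\,\mathbb E\|a_i\|^2\le\Big\langle X,\sum_j\mathbb Ea_j'a_j'^\top\Big\rangle.\tag{C.2}$$

Since $\|R_i\|\le1/256$, we have $(B^i)^2\preceq a_ia_i^\top+\|a_i\|^2e_ie_i^\top+R_i/8$. Let $V=\sum_i\mathbb E(B^i)^2$. Then (C.1) and (C.2) give $\|D\|\le1/256$, $\|V\|\le1/64$ and $\langle X,V\rangle\le\frac98\langle X,D\rangle$.

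**Condition (C2).** Put $M=\bar H+4D-V$. We have $\log\mathbb Ee^{-B^i}\preceq-\mathbb EB^i+\mathbb E(B^i)^2$, so (F1) gives

$$\sigma^2\mathbb E\operatorname{tr}e^{-S-B}\le\langle X,e^{-M}\rangle\le\langle X,I-M+M^2\rangle.$$

Moreover, $M^2\preceq3(\bar H^2+16D^2+V^2)\preceq3(D/2+D/16+V/64)$, so $\langle X,M^2\rangle\le2\langle X,D\rangle$. Because $\frac98+2<4$, the display is at most $\operatorname{tr}X-\langle X,\bar H\rangle$. By (A.1), the second term of (C2) equals $\langle X,\bar H\rangle$.

**Condition (C3).** The variables $\lambda_i=\langle Y,B^i\rangle$ are independent and at most one in absolute value. They satisfy $\lambda_i^2\le2a_i^\top Ya_i+\langle Y,R_i\rangle/8\le3\langle Y,R_i\rangle$. Therefore

$$\log\mathbb Ee^{\langle Y,B\rangle}\le\sum_i\mathbb E(\lambda_i+\lambda_i^2)\le\langle Y,\bar H+7D\rangle\le\mathbb E\langle Y,H+14H^2\rangle.\qquad\square$$

### C.2 Proof of Lemma 4.3

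For the anchor of step $j$, with scale $k$, let $V_j=\mathbb E_{\hat c}(\nabla^2F_{\sigma_{k+1}}(\hat c)-G_j)^2$. Call step $t$ *regular* if

$$S_t\succeq-\Lambda I,\qquad\Big\|\sum_{j<t}(V_j+G_jV_jG_j)\Big\|\le\Lambda^2.$$

The *ideal rule* is Rule II with exact probes at regular steps. At other steps it draws $w_t$ and $w_t'$ from $N(0,X_t)$. We show that it is admissible and then construct the coupling.

**Step 1: one factor of the sampler.** Suppose step $t$ is regular. For $\|a\|\le2$, the Jacobian of $\mathcal D_j$ at $a$ is $G_j+Z_j$ with $Z_j$ symmetric. The shifts of $\hat c$ cost $O(\zeta)$ in total variation, so $\|\mathbb EZ_j\|=O(\zeta)$ and $\mathbb EZ_j^2\preceq V_j+O(\zeta)I$. The same holds for the error $Z_j'$ of $\mathcal D_j'$, conditionally on $\mathcal D_j$. For $\|a\|\le1$,

$$D\Phi(a)-S=\sum_{j<t}E_j,\qquad E_j=Z_j'+4Z_j'G_j+4Z_j'Z_j+4G_jZ_j.$$

The $E_j$ are independent, with norm at most one and mean $O(\zeta)$. Bounding the four terms separately gives

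$$\mathbb E(E_jE_j^\top+E_j^\top E_j)\preceq O(1)(V_j+G_jV_jG_j+\zeta I).$$

Hence $\|\mathbb ED\Phi(a)-S\|=O(T\zeta)$, and (F2) gives $\mathbb E\|D\Phi(a)-S\|^2=O(\Lambda^3)$.

In (3.2), we may replace $\|v_{i-1}\|\chi_i$ by $\Gamma_iv_{i-1}$ without changing the law. Here $\Gamma_i$ is $\|\chi_i\|$ times an independent Haar orthogonal matrix. Then $w=\phi(g)$ for a random odd Lipschitz map $\phi$ independent of $g$. No iterate vanishes, since $\|\Phi\|\le T/16$ on the unit sphere.

With $e=v_{i-1}/\|v_{i-1}\|$, the Jacobian of the $i$th update is

$$A_i=I-\frac1{2K}\Big[D\Phi_i(e)(I-ee^\top)+\int_0^1D\Phi_i(se)\,ds\ ee^\top+\Gamma_i\Big].$$

Let $M=I-S/(2K)$, and let $\mathbb E_i$ condition on $g$ and the earlier updates. Then

$$\|\mathbb E_iA_i-M\|=O(T\zeta/K),\qquad\mathbb E_i\|A_i-\mathbb E_iA_i\|^2=O(\Lambda^3/K^2).$$

**Step 2: the product.** We adapt the recursion of Huang et al. (2020), with a Schatten exponent that varies along the product. Set

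$$J_i=A_i\cdots A_1,\quad p_i=2K/i,\quad\lambda=\|M\|_{2K},\quad b_i=\lambda^{-i}\big(\mathbb E\|J_i-M^i\|_{p_i}^2\big)^{1/2},$$

with $J_0=I$ and $p_0=\infty$. We have $\|M^i\|_{p_i}=\lambda^i$ and $\|M^{-1}\|\le2$. Hölder's inequality gives $\|MZ\|_{p_i}\le\lambda\|Z\|_{p_{i-1}}$, and hence $\|Z\|_{p_i}\le2\lambda\|Z\|_{p_{i-1}}$. Decompose

$$J_i-M^i=M(J_{i-1}-M^{i-1})+(A_i-\mathbb E_iA_i)J_{i-1}+(\mathbb E_iA_i-M)J_{i-1}.$$

Apply (F3) to the first two terms and the triangle inequality to the third. As long as $b_{i-1}\le1$,

$$b_i\le\sqrt{b_{i-1}^2+O(p_i\Lambda^3/K^2)}+O(T\zeta/K).$$

Since $b_0=0$ and $\sum_ip_i=O(K\log K)$, induction gives $b_K=O(\sqrt{\Lambda^3\log K/K}+T\zeta)$.

Each eigenvalue $s$ of $S$ satisfies $|s|\le K$, so

$$0\le e^{-s/2}-(1-s/(2K))^K\le e^{-s/2}\min\{1,s^2/K\}.$$

Thus $\lambda^{2K}\le\operatorname{tr}e^{-S}$. Treating $|s|\le\Lambda$ and $s>\Lambda$ separately also gives $\|M^K-e^{-S/2}\|_F^2\le\Lambda^4K^{-2}\operatorname{tr}e^{-S}+ne^{-\Lambda}$. Because $D\phi=\sigma J_K$ and $T\ge1/\alpha$, a large enough $C$ yields

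$$\mathbb E\|D\phi(g)-X^{1/2}\|_F^2\le\tfrac\alpha8\operatorname{tr}X+\tfrac14\epsilon_0.\tag{C.3}$$

At a step that is not regular, (C.3) holds with $\phi(g)=X^{1/2}g$.

**Step 3: admissibility.** By (F4), the right side of (C.3) also bounds $\mathbb E\|w-X^{1/2}g\|^2$. This and oddness give the moment bounds in (C1). If $\operatorname{tr}X\ge1600r^2$, then $\|w-X^{1/2}g\|\ge\sqrt{\operatorname{tr}X}/20$ has probability at most $0.2$. Together with (A.2), this completes (C1).

Let $\bar G=\nabla^2F_\sigma(u)=\mathbb E[G\mid u]$. Since $B^2\preceq2G^2$, Golden–Thompson and Jensen give

$$\sigma^2\mathbb E\operatorname{tr}e^{-S-B}\le\mathbb E\langle X,I-B+B^2\rangle\le\operatorname{tr}X-\mathbb E\langle X,\bar G+2\bar G^2\rangle.$$

In (A.1), write the two Jacobians as $X^{1/2}+Z'$ and $X^{1/2}+Z$. Young's inequality bounds the integrand by $\langle X,\bar G+\bar G^2\rangle+\|Z\|_F^2+\|Z'\|_F^2$. Adding the two bounds and using (C.3) proves (C2).

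Finally, $G$ is a conditional expectation of a copy of $H(\hat u)$, and $\langle Y,B\rangle^2\le2\langle Y,G^2\rangle$. Hence $\log\mathbb Ee^{\langle Y,B\rangle}\le\mathbb E\langle Y,G+6G^2\rangle\le\mathbb E\langle Y,H+6H^2\rangle$, which gives (C3).

**Step 4: regularity.** Given $u$, couple the anchors at all scales by adding independent Gaussian increments. The corresponding Hessians $G^{(0)},\dots,G^{(T)}$ form a martingale bounded by one in norm. Let $d_k=G^{(k+1)}-G^{(k)}$. For a vector $x$ known at time $i$, orthogonality of increments gives

$$\sum_{k\ge i}\mathbb E\|d_kx\|^2\le\mathbb E\|x\|^2.\tag{C.4}$$

Following the Rademacher–Menshov argument, write $G^{(k)}$, for $k<T$, as $G^{(0)}$ plus at most $\log_2T$ increments over dyadic intervals ending by time $k$. Fix a unit vector $x$. Over all dyadic intervals of one length, the second moments of these increments applied to $x$ sum to at most one. Cauchy–Schwarz and (C.4) then give

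$$\sum_{k<T}\mathbb E\|d_kG^{(k)}x\|^2\le(1+\log_2T)^2.$$

The scale is uniform, so the conditional mean of $V_j+G_jV_jG_j$ is at most $2(1+\log_2T)^2I/T$. Each such matrix lies between $0$ and $I$. Iterating Golden–Thompson with $e^x\le1+2x$ on $[0,1]$ gives

$$\mathbb E\operatorname{tr}\exp\Big(\sum_j(V_j+G_jV_jG_j)\Big)\le ne^{4(1+\log_2T)^2}.$$

So the second regularity condition fails during a given walk with probability at most $e^{-\Lambda}$. By Theorem 4.2, applied to the ideal rule, the first fails at a given step with probability at most $\Delta e^{-\Lambda}/(\ell\sigma^2)=O(nWe^{-\Lambda})$.

**Step 5: coupling.** On equal inputs, the computed and exact values of $\Phi$ differ by $O(T\zeta)$. Because $\chi_i$ is uniform in the ball, the two updates (3.2) differ by $O(nT\zeta)$ in total variation. Couple each of the at most $2KTW$ updates maximally. With Step 4, the runs disagree with probability $O(nKT^2W^2e^{-\Lambda})\le\eta/4$. $\square$

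## D Iteration and Oracle Complexity

*Proof of Theorem 4.3.* By Lemmas 4.2 and 4.3, we may analyze an admissible rule at a cost of $\eta/4$ in probability. By Theorem 4.2, all attempts are abandoned with probability at most $\eta/4$. There are at most $W$ walks. So, by Theorem 4.1 and except with probability $\eta/4$, the final walk has a matrix $A\succeq-\varepsilon_2I$ in

$$\partial^2_{\delta/2}P(p(z_0))\subseteq\partial^2_\delta P(\hat x).$$

Lines 2, 3 and 5 give $\|\nabla P(\hat x)\|\le5\varepsilon_1/8+\varepsilon_1/4<\varepsilon_1$. The number of outer iterations is at most $N_0(N_1+1)+WT=\widetilde O(K_\star)$.

By (C1) and Theorem 4.2, all steps and their copies have polynomially bounded second moments. By Markov's inequality, except with probability $\eta/4$, they and all standard Gaussian draws have polynomially bounded norms. Every point at which we evaluate $\nabla F$ is then within polynomial distance of $x_0$. By Lemma 4.1, an evaluation to inverse polynomial accuracy costs $\widetilde O(\sqrt\kappa)$ calls. This covers lines 2 and 5.

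A step of Rule I needs $3n$ such evaluations, and they can run in parallel. This proves the round bound and the call bound with factor $n$.

For Rule II, we first solve the saddle problem at each new anchor to accuracy $\sigma_k$. Since $k<T$, this costs $\widetilde O(\sqrt\kappa T)$ calls. The saddle point is $2(\kappa+1)$-Lipschitz in $z$. Each later probe of this anchor therefore starts within a polynomial multiple of $\sigma_k$ of its solution, and needs accuracy of order $\zeta^2\sigma_k$. It costs $\widetilde O(\sqrt\kappa)$ calls, regardless of $k$.

A step of Rule II uses $O(KT)=\widetilde O(\ell^2/\varepsilon_2^2)$ probes. Multiplying by the $WT=\widetilde O(\ell\Delta/(\varepsilon_2\delta)^2)$ walk steps completes the proof. $\square$

## E Proof of the Lower Bound

Notation in this appendix is local. We take $x_0=0$ and first treat the case $\varepsilon_1\ge\varepsilon_2\delta$.

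### E.1 Construction

Fix integers $N,k_0\ge1$ and $h\ge2$, to be chosen below. Put $M=k_0h$, $D=10h^{3/2}$ and $\theta=1/(8400h)$. Let $q(s)=\sqrt{1+s^2}-1$. Choose smooth, even, convex functions $\psi,\omega$ that vanish on $[-1,1]$, have second derivative at most one, and satisfy

$$\psi'=1\text{ on }[3,\infty),\qquad\omega''=1\text{ on }[10,3D],\qquad|\omega'|\le4D.$$

For $a\in\mathbb R^M$ and $b\in\mathbb R^{M\times N}$, with $a_0:=10$, define

$$\begin{aligned}\mathcal C(a,b)=\sum_{i=1}^M\Big[&\psi(a_{i-1}-b_{i,1})+\frac1N\sum_{j=2}^N\psi\big(N(b_{i,j-1}-b_{i,j})\big)\\&+\frac12\psi\big(q(b_{i,N})+q(a_i)\big)\Big]+\frac1h\sum_{k=1}^{k_0}\omega(a_{kh}).\end{aligned}$$

Every term is convex and Lipschitz. In the variables $(a,\sqrt Nb)$, each term has a Hessian of norm $O(1)$, and each variable occurs in at most three terms. Also,

$$\|\nabla_a\mathcal C\|\le\tfrac32\sqrt M+4D\sqrt{k_0}/h\le G:=5D\sqrt{k_0}/h.$$

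Let $\rho_R$ be a smooth radial map that equals the identity on the ball of radius $R$, with $\|\rho_R\|\le2R$, Jacobian norm at most one, and second derivative $O(1/R)$. For matrices $U,V$ with orthonormal columns, set

$$\bar f(x,y)=\frac\theta2\|x\|^2-\frac{\|y\|^2}{30N^2}-\mathcal C(a,b),\qquad a=U^\top\rho_R(x),\quad b=\frac{V^\top\rho_{R'}(y)}{\sqrt N}.$$

Take $R\ge\max\{G,4D\}$, and take $R'$ to be a large multiple of $N^2\sup\|\nabla_b\mathcal C\|$. Then $\bar f$ is $c_1$-smooth for an absolute constant $c_1$, and $\frac1{30N^2}$-strongly concave in $y$. Its maximizer is smooth in $x$ and, by the optimality condition, has norm less than $R'$.

The primal function satisfies $\|\nabla\bar P(x)-\theta x\|\le G$. Hence

$$\bar P(0)-\inf\bar P\le G^2/(2\theta)=105000\,k_0D^2/h.$$

Let $L=\ell/c_1$, $\gamma=\delta/D$ and $f(x,y)=L\gamma^2\bar f(x/\gamma,y/\gamma)$, with

$$N=\Big\lfloor\sqrt{\frac\kappa{30c_1}}\Big\rfloor,\qquad h=\Big\lfloor\frac L{10^4\varepsilon_2}\Big\rfloor,\qquad k_0=\Big\lfloor\frac{\Delta h}{105000L\delta^2}\Big\rfloor.$$

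For small $c$ these are valid integers, and Assumption 3.1 holds. The number of hidden coordinates is $J:=M(N+1)=\Omega(\sqrt\kappa\,\ell\Delta/(\varepsilon_2\delta)^2)$.

Enlarge $R$ so that $L\gamma(\theta R/2-G)>\varepsilon_1$. In the coordinates of $\bar f$, every acceptable output then has $\|x\|<R/2$. The radius $R$ does not depend on $\kappa$.

### E.2 Negative Curvature Before the End of the Chain

**Lemma E.1.** *At the dual maximizer, $|a_{i-1}|\ge10$ implies $|b_{i,N}|\ge4$.*

*Proof.* Drop $i$ from $b_{i,j}$. Put $t_1=\psi'(a_{i-1}-b_1)$, $t_j=\psi'(N(b_{j-1}-b_j))$ for $2\le j\le N$, and $t_{N+1}=\frac12\psi'(q(b_N)+q(a_i))q'(b_N)$. Optimality in $y$ gives

$$t_j=t_{j+1}+\frac{b_j}{15N},\qquad|t_{N+1}|\le\tfrac12.$$

Suppose $|b_N|<4$, and argue downward in $j$. If $|b_j|,\dots,|b_N|<7$, then $|t_j|\le\frac12+\frac7{15}<1$. For $j\ge2$ this forces $|b_{j-1}-b_j|<3/N$. Summing these increments keeps $|b_{j-1}|<7$. At $j=1$ we obtain $|a_{i-1}-b_1|<3$, so $|a_{i-1}|<10$. $\square$

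**Lemma E.2.** *If $\|x\|<R/2$ and $|a_M|\le2D$, there is a unit vector $d$ with $d^\top\nabla^2\bar P(x')d\le-\theta$ whenever $\|x'-x\|\le D$.*

*Proof.* Let $k\ge1$ be the first index with $|a_{kh}|\le2D$. Define $d=U\tilde d$, where $\tilde d_{kh}=1/\sqrt2$, $\tilde d_i=1/\sqrt{2(h-1)}$ for $(k-1)h<i<kh$, and all other entries vanish. Throughout the ball, $\rho_R$ is the identity, $|a'_{(k-1)h}|\ge10$ and $|a'_{kh}|\le3D$.

By implicit differentiation, $d^\top\nabla^2\bar P(x')d$ is the second derivative of $\bar f$ along $(d,Dy^\star(x')d)$. All terms of $\mathcal C$ are convex. It therefore suffices to find one term whose second derivative in this direction is at least $2\theta$.

Suppose some index $i$ with $(k-1)h<i\le kh$ has $|a_i'|<10$, and take the first. Lemma E.1 gives $q(b'_{i,N})>3$. The term $\frac12\psi(q(b_{i,N})+q(a_i))$ then contributes at least

$$\tfrac12q''(a_i')\tilde d_i^{\,2}\ge\frac1{2100}\cdot\frac1{2h}=2\theta.$$

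Otherwise $10\le|a'_{kh}|\le3D$, and $\omega(a_{kh})/h$ contributes $1/(2h)\ge2\theta$. $\square$

Since $L\theta>\varepsilon_2$ and $\gamma D=\delta$, no output with $|a_M|<1$ satisfies Definition 2.1.

### E.3 One Coordinate per Round

Draw $U,V$ independently and uniformly. Order their columns like the variables $b_{1,1},\dots,b_{1,N},a_1,b_{2,1},\dots,a_M$. Call a coordinate *small* if $|a_i|<1/4$ or $|b_{i,j}|<1/(4N)$, as appropriate. Each term of $\mathcal C$ other than the first involves at most two consecutive coordinates. It vanishes in a neighborhood of any point where those coordinates are small.

Let $\bar f_k$ retain only the terms of $\mathcal C$ whose coordinates are among the first $k$. Consider an auxiliary run that answers round $k$ with $\bar f_k$. Pad it to $J-1$ rounds, and treat the output as a query in round $J$.

The queries of round $k$ depend only on the algorithm's randomness and the first $k-1$ columns. Given these, each remaining column is uniform on the unit sphere of an orthogonal complement. For a uniform unit vector $v$ in dimension $s$, we have $\mathbb P(|\langle v,x\rangle|\ge t)\le2e^{-st^2/(2\|x\|^2)}$. Suppose that

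$$n\ge M+128R^2\log(8J^2Q),\qquad m\ge J+128NR'^2\log(8J^2Q).$$

Take a union bound over at most $J^2Q$ pairs of a query and a column. With probability at least $3/4$, for every $k$, all coordinates of index at least $k$ are small in every query of round $k$.

On this event $\bar f=\bar f_k$ near each such query. The true and auxiliary runs then coincide, and the output has $|a_M|<1$. Averaging over $U,V$ gives a fixed instance on which the algorithm fails with probability at least $3/4$.

### E.4 The Case $\varepsilon_1<\varepsilon_2\delta$

Modify the construction as follows. Replace $\psi$ by $\psi\mathbf 1_{[0,\infty)}$ and $q$ by the identity, and delete the $\omega$ terms. Take

$$\theta=\tfrac1{40},\qquad G=\tfrac32\sqrt M,\qquad D=1,\qquad\gamma=\frac{41\varepsilon_1}L,\qquad M=\Big\lfloor\frac\Delta{45L\gamma^2}\Big\rfloor.$$

Here $M\ge1$, because $\ell\Delta/\varepsilon_1^2\ge c^{-2}$. The initial gap is at most $L\gamma^2G^2/(2\theta)\le\Delta$. The smoothness, concavity and hiding arguments are unchanged. The proof of Lemma E.1, with absolute values removed, shows that $a_{i-1}\ge10$ implies $b_{i,N}\ge4$.

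Suppose $\|x\|<R/2$ and $|a_M|<1$, and let $i$ be the first index with $a_i<10$. The derivative of $\bar P$ along the $i$th column of $U$ is $\theta a_i-\partial_{a_i}\mathcal C$.

- If $a_i<-1$, this is at most $-1/40$, because $\partial_{a_i}\mathcal C\ge0$.
- If $a_i\ge-1$, then $b_{i,N}+a_i\ge3$ and $\partial_{a_i}\mathcal C\ge1/2$, so it is at most $-1/4$.

Thus $\|\nabla P\|\ge L\gamma/40>\varepsilon_1$ at the corresponding point. By Section E.3, the algorithm needs $M(N+1)=\Omega(\sqrt\kappa\,\ell\Delta/\varepsilon_1^2)$ rounds. In both cases the bound is $\Omega(\sqrt\kappa K_\star)$, which proves Theorem 5.1. $\square$
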